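# RIEMANNIAN BISIMULATION METRICS FOR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation metrics give a geometry to the state space of a continuous Markov decision process [Ferns et al., SIAM J. Comput., 40 (2011), pp. 1662–1714]. We ask which geometries arise in this way when there are finitely many actions, and we show that every Riemannian one does. For any discount factor, any closed Riemannian manifold is the state space of a Markov decision process whose bisimulation metric is exactly a constant multiple of geodesic distance, outside any prescribed neighbourhood of the cut locus. On compact regions of Euclidean or hyperbolic space, equality holds for all pairs of states. If equality is required only between nearby states, the number of actions can be bounded in terms of the dimension and the discount factor alone, in analogy with Nash's embedding theorem. Both control and noise are necessary: in dimension two or more, neither a single action nor deterministic dynamics can produce such a metric. The proof represents families of distance functions by optimal transport problems placed inside a small ball.

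**Key words.** bisimulation, metrics, Markov decision process, Riemannian manifold, optimal transport

**AMS subject classifications.** 90C40, 49Q22, 53C20, 60J05

## 1. Introduction.

A bisimulation metric measures how differently two states of a Markov decision process (MDP) behave. It compares their immediate rewards and, recursively, the distributions of their successors. Ferns, Panangaden and Precup [8] constructed such a metric $\rho^*$ for continuous state spaces and finitely many actions. Their worked example is an MDP on $[0,1]$ for which $\rho^*(x,y)=|x-y|$, so that behavioural distance and ordinary distance coincide.

Can this happen in higher dimensions? Is there an MDP on the disc whose bisimulation metric is Euclidean, or one whose bisimulation metric has a prescribed curvature? Learned state representations are often trained so that a chosen distance reproduces a bisimulation metric [18], which makes it natural to ask which distances are bisimulation metrics at all.

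The form of $\rho^*$ suggests a negative answer. It is a maximum of finitely many terms, each containing the absolute value of a difference of scalar rewards, and both operations create corners. If the transitions do not depend on the state, then $\rho^*$ is induced by a map into a finite-dimensional $\ell_\infty$ space. Such maps can approximate a Riemannian distance [10], but their infinitesimal unit balls are polyhedra. Using the transitions to magnify a copy of the space is problematic too, since magnification changes curvature.

We show that the answer is nevertheless positive. Each action is made responsible for a thin bundle of geodesics. Its reward accounts for almost all of their length. The remainder, which carries the curvature, is a maximum over a family of distance functions, and we write that maximum exactly as the dual of a transport problem. The main contributions are the following.

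(i) We realize geodesic distance exactly, up to scale, on any compact set of pairs that avoids the cut locus. No auxiliary states are added (Theorem 4.1).

(ii) We show that every closed Riemannian $n$-manifold is realized near the diagonal with a number of actions depending only on $n$ and the discount factor (Theorem 5.1).

(iii) We show that neither one action nor deterministic transitions can suffice, and that the Euclidean $n$-ball requires exponentially many actions (Theorem 5.2 and Proposition 5.3).

We do not decide whether equality can also be achieved on the cut locus itself.

Section 2 fixes notation and collects the known results that we use. In § 3 we introduce a class of transport problems and place them inside a manifold. Section 4 proves the realization theorem, and § 5 examines the resources that it needs. Section 6 discusses earlier work and open questions.

## 2. Background.

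### 2.1. Bisimulation Metrics.

**Definition 2.1.** *An* MDP *on a compact metric space $S$ consists of a finite set $A$ of actions and, for each $a\in A$, a continuous reward $r^a:S\to[0,1]$ and a weakly continuous family $(P^a_x)_{x\in S}$ of Borel probability measures on $S$. It is* deterministic *if every $P^a_x$ is a point mass.*

For a bounded lower semicontinuous pseudometric $h$, let $T_K(h)(P,Q)$ be the infimum of $\int h$ over all couplings of $P$ and $Q$.

**Theorem 2.2** ([8, Theorem 3.12]). *Let $c\in(0,1)$. The map*

$$F(h)(x,y)=\max_{a\in A}\big((1-c)|r^a(x)-r^a(y)|+c\,T_K(h)(P^a_x,P^a_y)\big)$$

*has a unique fixed point $\rho^*$ among bounded lower semicontinuous pseudometrics. This fixed point is continuous and vanishes exactly on bisimilar pairs.*

We fix $c\in(0,1)$ throughout and call $\rho^*$ the *bisimulation metric*.

### 2.2. A Mathematical Review.

Let $M$ be a smooth, complete, connected Riemannian manifold without boundary, of dimension $n\ge2$, with distance $d$ and unit tangent bundle $UM$. It is *closed* if it is compact. For a compactly supported signed measure $\sigma$ of total mass zero, put

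$$\|\sigma\|=\sup\{\sigma(u):u\text{ is 1-Lipschitz}\}.$$

Kantorovich duality gives $T_K(d)(P,Q)=\|P-Q\|$.

The *cut time* of a unit vector $v$ at $x$ is the supremum of the $\ell$ for which $s\mapsto\exp_x(sv)$ is minimizing on $[0,\ell]$. A *segment* is a triple $(x,v,\ell)$ with $\ell\ge0$ strictly less than the cut time. Its *ends* are $x$ and $\exp_x(\ell v)$. A *cut pair* is a pair of points that are not the ends of a segment. We use the following standard facts; see [5] for background.

1. The cut time is a continuous function $UM\to(0,\infty]$. The cut pairs form a closed null set disjoint from the diagonal.
2. Distinct points that are not a cut pair are joined by a unique minimizing geodesic, along which there are no conjugate points. The function $d$ is smooth near such a pair.
3. Magnify the metric by a factor tending to infinity. In normal coordinates at a point $z$, the metric and $d^2$ converge to their Euclidean counterparts in $C^\infty$ on bounded sets. The convergence is uniform in $z$ if $M$ is closed.

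In § 5 we also use Rademacher's theorem and the area formula [7], the invariance of Liouville measure under the geodesic flow [5], and Lévy's inequality [14]. The last of these says that a 1-Lipschitz function $g$ on the unit sphere of $\mathbb R^n$, with median zero, satisfies

$$\Pr(|g|\ge s)\le 2e^{-(n-2)s^2/2}.\tag{2.1}$$

## 3. Transport Networks.

We consider transport from a continuum of sources to finitely many sinks. We first describe the dual objective functions of these problems abstractly, and then realize them in $M$.

### 3.1. Networks.

Let $V=\{0,\dots,m\}$ be a set of *nodes*. For $n\ge3$, the *blocks* are the following sets of $n+1$ nodes, where $0\le j\le m-n$:

$$I_j=\{j,j+1,\dots,j+n\}\ \text{ for odd }n,\qquad I_j=\{0,j+1,\dots,j+n\}\ \text{ for even }n.$$

If $m\ge n$, the blocks cover $V$, and consecutive blocks share $n$ nodes. A block remains a block when nodes are appended to $V$. A set of nodes is *admissible* if it is a pair or a block. For $n=2$ we allow only $V=\{0,1\}$, whose single pair is admissible.

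A function of $\psi\in\mathbb R^J$ is *invariant* if it is unchanged by adding a multiple of $\mathbf 1=(1,\dots,1)$ to $\psi$. If $|J|=j+1$, subtracting the first coordinate from the others identifies invariant functions with functions on $\mathbb R^j$. For $y\in\mathbb R^j$, let $C(y)\in\mathbb R^J$ be the vector with differences $y$ and smallest coordinate $0$.

**Definition 3.1.** *A* network $\Gamma$ *consists of a vector $b\in\mathbb R^V$ and, for each admissible $J$, a bounded measurable compactly supported function $p_J$ on $\mathbb R^{|J|-1}$, such that $\sum_ib_i=\sum_J\int p_J$. It defines the function*

$$\Gamma(\psi)=\sum_J\int\max_{i\in J}\big(\psi_i-C_i(y)\big)\,p_J(y)\,dy-\langle b,\psi\rangle.$$

*We call the $p_J$ its* densities*, and call $\Gamma$* positive *if they are all nonnegative. We put $|\Gamma|=\sum_i|b_i|+\sum_J\int|p_J|$.*

Networks on $V$ form a vector space. Their functions are invariant and vanish at $0$. The function of a positive network is convex.

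**Lemma 3.2.** *Let $J$ be admissible, let $j=|J|-1$, and let $\mathcal D=(-1)^{j+1}\partial_1\cdots\partial_j(\partial_1+\dots+\partial_j)$.*

1. *If $\varphi\in C_c^\infty(\mathbb R^j)$ and $\varphi(0)=0$, then the network with the single density $p_J=\mathcal D\varphi$ and $b=0$ defines the function $\varphi$.*
2. *If $j=1$ and $\varphi$ is smooth on $[-\delta,\delta]$ with $\varphi(0)=0$, then a network with the single density $\varphi''1_{[-\delta,\delta]}$ agrees with $\varphi$ on that interval. It depends linearly on $\varphi$.*

*Proof.* Put $G(y)=\max(0,y_1,\dots,y_j)$. When the first coordinate of $\psi$ is zero, we have

$$\max_i(\psi_i-C_i(y))=G(\psi-y)-G(-y).$$

Since $(\partial_1+\dots+\partial_j)G=1-1_{(-\infty,0]^j}$, the distribution $\mathcal DG$ is the Dirac mass at $0$. Hence $G*\mathcal D\varphi=\varphi$. Also $\int\mathcal D\varphi=0$, which proves the first item. In the second, the two functions have the same second derivative on $(-\delta,\delta)$, and $b$ can be chosen to match their slopes. □

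Positivity is a sign condition on derivatives of order up to $n+1$, so it can be destroyed by small perturbations. The next lemma represents a quadratic form with a block density that is strictly positive at the origin. This leaves room for perturbation.

**Lemma 3.3.** *Let $n\ge3$ and let $I$ be a block. One can append finitely many* hidden *nodes, with coordinates $z$, and find a positive network $\Gamma_I(\psi,z)$ involving only $I$ and these nodes, such that:*

1. *its density $p_I$ is smooth and $p_I(0)>0$;*
2. *$\Gamma_I$ is smooth near the origin, and for small $\psi\in\mathbb R^I$,*
$$\nabla_z\Gamma_I(\psi,z_I(\psi))=0,\qquad\Gamma_I(\psi,z_I(\psi))=\tfrac12\psi^TQ_I\psi,$$
*where $z_I$ is smooth, $z_I(0)=0$, and $Q_I$ is symmetric with $Q_I\mathbf 1=0$.*

*Proof.* Relabel $I$ as $\{0,\dots,n\}$. Begin with a smooth nonnegative compactly supported density on $I$ that is positive at $0$. The resulting function is smooth, being given by a convolution. Choose $b$ so that its gradient at $0$ vanishes.

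For positive weights $\alpha_0,\dots,\alpha_n$ of sum $1$, an integer $j\ge3$ and $\tau\in\mathbb R$, introduce a hidden node and the function

$$\tfrac12\sum_i\alpha_i(\psi_i-z)^2+\tau(z-\psi_0)^j.$$

By Lemma 3.2(2), this agrees near the origin with a positive network that uses only pairs. Put $\bar\psi=\sum_i\alpha_i\psi_i$. The implicit function theorem gives a smooth critical point $z=\bar\psi+O(|\psi|^{j-1})$, with critical value

$$\tfrac12\sum_i\alpha_i(\psi_i-\bar\psi)^2+\tau(\bar\psi-\psi_0)^j+O(|\psi|^{j+1}).$$

The linear forms $\bar\psi-\psi_0$ fill an open subset of the invariant linear forms. Their $j$th powers therefore span the invariant forms of degree $j$. Adding finitely many hidden nodes for $j=3,\dots,n+1$ in turn, we cancel the Taylor terms of these degrees. The total critical value is then $\frac12\psi^TQ_I\psi+R(\psi)$, where $R$ is smooth, invariant and $O(|\psi|^{n+2})$.

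Let $\chi\in C_c^\infty(\mathbb R^n)$ equal $1$ near $0$. Since $\mathcal D$ has order $n+1$, the function $\mathcal D(\chi(\cdot/\delta)R)$ is $O(\delta)$, and its support shrinks to $0$ with $\delta$. For small $\delta$ we may subtract it from the block density and retain both positivity and item 1. By Lemma 3.2(1), this removes $R$ near the origin. □

### 3.2. Placing a Network in the Manifold.

We need sinks such that every admissible set is the set of nearest sinks of some point. The classical Voronoi diagram of points on the moment curve [6, 17] has this property, and it is the reason for our choice of blocks.

**Lemma 3.4.** *Let $D\subseteq M$ be an open ball. There are points $q_i\in D$, $i\in V$, at mutual distance at least some $\omega>0$, with the following property. Put $u_0=-\min_id(\cdot,q_i)$. For each admissible $J$ there is a continuous map $\pi_J$ from $\{C\in[0,\omega]^J:\min C=0\}$ to $D$ such that, at $p=\pi_J(C)$,*

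$$d(p,q_i)+u_0(p)=C_i\quad(i\in J),\qquad d(p,q_i)+u_0(p)\ge\omega\quad(i\notin J).$$

*Proof.* We first work in $\mathbb R^n$, and find for each $J$ a point $p$ that is equidistant from the $q_i$ with $i\in J$ and strictly farther from the others. For $n=2$, take two points and their midpoint.

For $n\ge3$, let $q(s)=(s,s^2,\dots,s^n)$ and $q_i=q(i+1)$. Given $n+1$ positive roots, counted with multiplicity, Hermite interpolation provides a polynomial

$$\Pi(s)=|q(s)|^2+a_0+a_1s+\dots+a_ns^n$$

having these roots. Its coefficients change sign at most $n+1$ times. By Descartes' rule it has no further positive roots, so on $(0,\infty)$ it has the sign of the monic polynomial with the prescribed roots. Moreover, $\Pi(s)=|q(s)-p|^2-\text{const}$ for some point $p$.

For a block $J$, prescribe the roots $i+1$ with $i\in J$. For a pair, prescribe these roots twice each, together with $n-3$ roots in $(0,1)$. In both cases $\Pi(i+1)>0$ for all $i\notin J$, as required.

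The points $q_i$, $i\in J$, are affinely independent, and hence so are the unit vectors from them to $p$. The differences of the distances to these points therefore define a submersion at $p$. Shrink the configuration and transfer it to $D$ by normal coordinates. By fact 3 of § 2.2 and the implicit function theorem, the equidistant points, the strict inequalities and the submersion property persist. For small $\omega$, local right inverses of the submersions give the maps $\pi_J$. □

**Lemma 3.5.** *Let $D$, $\omega$ and $u_0$ be as in Lemma 3.4, and let $\kappa>0$. There are a linear map $\Gamma\mapsto\sigma[\Gamma]$ into the signed measures of mass zero on $D$, and 1-Lipschitz functions $u_\psi$, such that:*

1. *$\|\sigma[\Gamma]\|\le\kappa|\Gamma|\operatorname{diam}D$;*
2. *$\sigma[\Gamma](u_\psi-u_0)=-\Gamma(\psi)$ whenever $\max\psi-\min\psi\le\kappa\omega$;*
3. *if $\Gamma$ is positive, then $\|\sigma[\Gamma]\|\le\sigma[\Gamma](u_0)-\inf\Gamma$.*

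*Proof.* Let $\nu_J$ be the image of $p_J(y)\,dy$ under $y\mapsto\pi_J(\min(C(y)/\kappa,\omega))$, the minimum being taken in each coordinate. Put

$$\sigma[\Gamma]=\kappa\Big(\sum_ib_i\delta_{q_i}-\sum_J\nu_J\Big),\qquad u_\psi=\max_i\big(\psi_i/\kappa-d(\cdot,q_i)\big).\tag{3.1}$$

The first item is immediate.

For $\psi$ as in the second item, we have $\kappa(u_\psi-u_0)(q_i)=\psi_i$. At the image $p$ of $y$,

$$\kappa(u_\psi-u_0)(p)=\max_{i\in V}\big(\psi_i-\kappa(d(p,q_i)+u_0(p))\big)=\max_{i\in J}(\psi_i-C_i(y)).$$

Indeed, the two maxima differ only in terms that are at most $\psi_i-\kappa\omega\le\min\psi$, and both contain a term with $C_i(y)=0$. Integration proves the second item.

For the third, let $u$ be 1-Lipschitz and put $\psi_i=\kappa u(q_i)$. The inequalities $u(p)\ge u(q_i)-d(p,q_i)$ give $\kappa(u-u_0)(p)\ge\max_{i\in J}(\psi_i-C_i(y))$. As the densities are nonnegative, $\sigma[\Gamma](u-u_0)\le-\Gamma(\psi)$. Now take the supremum over $u$. □

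## 4. Riemannian Bisimulation Metrics.

We can now state the main result.

**Theorem 4.1.** *Let $S\subseteq M$ be compact with nonempty interior, let $\mathcal E\subseteq S\times S$ be a compact set containing no cut pair, and let $\lambda=(1-c)/\operatorname{diam}S$. There is an MDP on $S$ whose bisimulation metric satisfies*

$$\rho^*\le\lambda d\ \text{ on }S\times S,\qquad\rho^*=\lambda d\ \text{ on }\mathcal E.$$

**Corollary 4.2.** *If $S$ contains no cut pair, then $\lambda d$ is the bisimulation metric of an MDP on $S$. This applies to every compact set with nonempty interior in Euclidean space, in an open hemisphere, or in a complete simply connected manifold of nonpositive curvature.*

When $S=M$ is closed, $\mathcal E$ can be the complement of any open neighbourhood of the cut pairs.

### 4.1. Proof of Theorem 4.1.

The Hessian of a positive network has nonpositive entries off the diagonal. The Hessians that we must represent are positive definite, but their axes may turn along a geodesic, so that no single coordinate system need give them all this sign pattern. Our first lemma overcomes this by using redundant coordinates.

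**Lemma 4.3.** *Let $k\ge2$, and let $H_s$ be a smooth family of positive definite $k\times k$ matrices indexed by a compact interval. For some $m\ge k+1$ there are linear maps $E:\mathbb R^k\to\mathbb R^{m+1}$ and $B:\mathbb R^{m+1}\to\mathbb R^k$, and a smooth family of symmetric matrices $L_s$, such that:*

1. *any $k+1$ rows of $E$ are affinely independent, $BE=\mathrm{Id}$ and $B\mathbf 1=0$;*
2. *$L_sE=B^TH_s$ and $L_s\mathbf 1=0$;*
3. *every off-diagonal entry of $L_s$ is negative.*

*Proof.* Choose $\eta>0$ so that all eigenvalues of all the $H_s$ lie in $[\eta,1/\eta]$. Constants in this proof depend only on $k$ and $\eta$. Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^k$, whose points we denote by $\theta$.

Fix $s$ and write $H_s=\eta\,\mathrm{Id}+\sum_ja_je_je_j^T$, with orthonormal $e_j$ and $a_j\ge0$. Let $R_j$ be the reflection in $e_j^\perp$, and define

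$$\mathcal A\phi=\eta(\phi-\mu(\phi))+\tfrac12\sum_ja_j(\phi-\phi\circ R_j).$$

This operator is symmetric on $L^2(\mu)$ and has norm $O(1)$ on $L^\infty(\mu)$. It annihilates constants and maps $\langle\xi,\cdot\rangle$ to $\langle H_s\xi,\cdot\rangle$. For disjoint Borel sets $X,Y$ it satisfies

$$\langle1_X,\mathcal A1_Y\rangle\le-\eta\,\mu(X)\mu(Y).\tag{4.1}$$

Partition the sphere into at least $k+2$ Borel sets $X_0,\dots,X_m$, of positive measures $\mu_i$ and diameter at most $\epsilon$. Choose the rows $E_i\in\mathbb R^k$ in general position, with $E_i$ within $\epsilon$ of $X_i$. Write $E(\theta)=E_i$ for $\theta\in X_i$. The matrix

$$T=\int\theta E(\theta)^Td\mu=\mathrm{Id}/k+O(\epsilon)$$

is invertible for small $\epsilon$. Put

$$B\psi=T^{-1}\sum_i\psi_i\int_{X_i}\theta\,d\mu,\qquad(\mathcal J\psi)(\theta)=\sum_i\psi_i1_{X_i}(\theta)+\langle B\psi,\theta-E(\theta)\rangle.$$

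Then item 1 holds, and

$$\mathcal J\mathbf 1=1,\qquad\mathcal JE\xi=\langle\xi,\cdot\rangle,\qquad\int\theta\,\mathcal J\psi\,d\mu=B\psi/k.$$

Hence the matrix defined by $\psi^TL\psi'=k\langle\mathcal J\psi,\mathcal A\mathcal J\psi'\rangle$ satisfies item 2.

The image under $\mathcal J$ of the $i$th basis vector differs from $1_{X_i}$ by $O(\epsilon\mu_i)$ in the uniform norm. By (4.1) and the symmetry of $\mathcal A$, we get $L_{il}\le k(-\eta+O(\epsilon))\mu_i\mu_l$ for $i\ne l$. This gives item 3 for a small $\epsilon$ independent of $s$.

It remains to obtain smoothness in $s$. If $L$ works at $s$, then $L+B^T(H_{s'}-H_s)B$ works at all nearby $s'$. Items 2 and 3 are preserved by convex combinations, so a partition of unity completes the proof. □

Now fix a segment. By continuity of the cut time, it extends at both ends to a minimizing unit-speed geodesic $\gamma:[0,\ell]\to M$ whose ends $o$ and $o'$ are not a cut pair. The original segment is $\gamma([t_0,t_1])$, where $0<t_0\le t_1<\ell$; we call it the *core*. Put $k=n-1$, identify $\dot\gamma(0)^\perp$ with $\mathbb R^k$, and define

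$$o_\xi=\exp_o\xi,\qquad t(x)=d(o,x),\qquad w(x,\xi)=d(o_\xi,x)-t(x).$$

We write $\partial_v$ for differentiation in $x$ along a tangent vector $v$.

**Lemma 4.4.** *There are an open neighbourhood $N$ of the core, an open neighbourhood $\mathcal O\subseteq UN$ of its tangent vectors, networks $(\Gamma_x)_{x\in N}$ on a common set $V$, and a continuous map $\Psi$ from a ball $\Xi$ about $0\in\mathbb R^k$ to $\mathbb R^V$ with $\Psi(0)=0$, such that:*

1. *the data of $\Gamma_x$ are $C^1$ in $x$ for the uniform norm, and the densities have supports in fixed compact sets;*
2. *$\Gamma_x(\Psi(\xi))=-w(x,\xi)$ for $x\in N$ and $\xi\in\Xi$;*
3. *for $v\in\mathcal O$, the network $\partial_v\Gamma$ is positive and $\inf\partial_v\Gamma=\partial_vt-1$.*

*Proof.* The function $w$ is smooth for $x$ near the core and small $\xi$. For a unit vector $v$ at $x$,

$$-\partial_vw(x,\xi)=\partial_vt-1+\tfrac12|\nabla_xd(o_\xi,x)-v|^2.\tag{4.2}$$

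At $x=\gamma(s)$, the derivative at $0$ of $\xi\mapsto\nabla_xd(o_\xi,x)$ sends $\xi$ to $Y'(s)$, where $Y$ is the Jacobi field with $Y(0)=\xi$ and $Y(s)=0$. This derivative is injective, which has two consequences. First, the Hessian

$$H_s=-\nabla^2_\xi\,\partial_{\dot\gamma(s)}w(\gamma(s),0)$$

is positive definite. Second, every unit vector $v$ close to the tangent vectors of the core equals $\nabla_xd(o_\xi,x)$ for a small $\xi=\xi(v)$. By (4.2), $\xi(v)$ is a critical point of $-\partial_vw$, with critical value $\partial_vt-1$.

If $n=2$, let $\Psi(\xi)=(0,\xi)$, and obtain $\Gamma_x$ by applying Lemma 3.2(2) to $-w(x,\cdot)$. Since $H_s>0$, the density of $\partial_v\Gamma$ is nonnegative when $\delta$ and $\mathcal O$ are small. A critical point of a convex function is a global minimum, so the lemma follows. From now on let $n\ge3$.

*Step 1: redundant coordinates.* Apply Lemma 4.3 on a compact interval containing $[t_0,t_1]$ in its interior, and consider the blocks of $\{0,\dots,m\}$. Each block $I$ has $k+2$ nodes. Hence there is a nonzero vector $n_I$, supported on $I$ and unique up to scale, that is orthogonal to $\mathbf 1$ and to the range of $E$. There is also a linear map $B_I$, reading only the coordinates in $I$, with $B_IE=\mathrm{Id}$ and $B_I\mathbf 1=0$.

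Suppose that $\psi$ is orthogonal to every $n_I$. On each block, $\psi_i$ is then an affine function of the row $E_i$. Consecutive blocks share $k+1$ affinely independent rows, so these affine functions coincide. Thus the $n_I$ span the orthogonal complement of $\mathbf 1$ and the range of $E$. It follows that $B-B_{I_0}=\sum_I\beta_In_I^T$ for some $\beta_I\in\mathbb R^k$. Define

$$\hat w(x,\psi)=w(x,B_{I_0}\psi)+\sum_I\langle n_I,\psi\rangle\,\langle\beta_I,\nabla_\xi w(x,B_I\psi)\rangle.$$

Every summand is invariant, vanishes at $\psi=0$, and depends on the coordinates of one block. Moreover,

$$\hat w(x,E\xi)=w(x,\xi),\qquad\nabla_\psi\hat w(x,E\xi)=B^T\nabla_\xi w(x,\xi).\tag{4.3}$$

Let $\hat L_s=-\nabla_\psi^2\partial_{\dot\gamma(s)}\hat w(\gamma(s),0)$. Differentiating (4.3) gives $\hat L_sE=B^TH_s$. Therefore $L_s-\hat L_s$ annihilates both $\mathbf 1$ and the range of $E$, and the function

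$$\tilde w(x,\psi)=\hat w(x,\psi)-\tfrac12\int_{t_0}^{t(x)}\psi^T(L_s-\hat L_s)\psi\,ds$$

is invariant and still satisfies (4.3). Expanding each summand at $\psi=0$, we write

$$-\tilde w(x,\psi)=-\langle b(x),\psi\rangle+\tfrac12\psi^TW(x)\psi+\sum_IR_I(x,\psi_I).$$

Here each $R_I$ is smooth, invariant and $O(|\psi_I|^3)$, and $\partial_{\dot\gamma(s)}W=L_s$.

*Step 2: the networks.* For each block take the network $\Gamma_I$ of Lemma 3.3, with its own hidden nodes, and put $Q=\sum_IQ_I$. Choose $\tau>0$ so small that $L_s-\tau Q$ has negative off-diagonal entries for all $s$. Define $a_{il}(x)$ by

$$\psi^T\big(W(x)-\tau t(x)Q\big)\psi=\sum_{i<l}a_{il}(x)(\psi_i-\psi_l)^2.$$

Then $\partial_va_{il}>0$ and $\partial_vt>1/2$ for $v\in\mathcal O$, if $\mathcal O$ is small. Let $\Gamma_{il}$ be a positive network equal to $\frac12(\psi_i-\psi_l)^2$ near the origin. Let $\chi\in C_c^\infty(\mathbb R^n)$ equal $1$ near $0$ and have support where all the densities $p_I$ are positive. For $\delta>0$, set

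$$\Gamma_x=\tau t(x)\sum_I\delta^2\Gamma_I(\cdot/\delta)+\sum_{i<l}a_{il}(x)\Gamma_{il}+\sum_I\chi(\psi_I/\delta)R_I(x,\psi_I)-\langle b(x),\psi\rangle.$$

The third sum is a network by Lemma 3.2(1), and item 1 holds.

In $\partial_v\Gamma$, the first two sums are positive networks. The first contributes the density $\tau(\partial_vt)\delta^{1-n}p_I(y/\delta)$ on the block $I$. The third contributes a density supported in the support of $\chi(\cdot/\delta)$. That density is $O(\delta^{2-n})$, since $\partial_vR_I=O(|\psi_I|^3)$ and $\mathcal D$ has order $n+1$. We fix $\delta$ so small that the first density strictly dominates the third on this support. Then $\partial_v\Gamma$ is positive for $v\in\mathcal O$.

*Step 3: the minimum.* Let $\Psi(\xi)$ have original coordinates $E\xi$ and hidden coordinates $\delta z_I((E\xi)_I/\delta)$. For small $\psi$, the hidden coordinates $\delta z_I(\psi_I/\delta)$ are critical for $\Gamma_x$ and do not depend on $x$. Substituting them into $\Gamma_x$ gives $-\tilde w(x,\psi)$. So (4.3) proves item 2 for a small ball $\Xi$.

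Shrink $\mathcal O$ so that $\xi(v)\in\Xi$. By the chain rule and (4.3), the gradient of $\partial_v\Gamma$ at $\Psi(\xi(v))$ is zero in the hidden coordinates and is $-B^T\nabla_\xi\partial_vw(x,\xi(v))=0$ in the original ones. By convexity this point is a global minimum, and its value is $\partial_vt-1$. □

The next lemma turns these networks into one action of an MDP.

**Lemma 4.5.** *Let $D\subseteq M$ be an open ball. For every segment there are a function $f:M\to\mathbb R$ and probability measures $(P_x)_{x\in M}$ on $D$ such that*

$$|f(x)-f(y)|+c\|P_x-P_y\|\le d(x,y)\qquad(x,y\in M),\tag{4.4}$$

*with equality at the ends of every segment sufficiently close to the given one.*

*Proof.* We first modify $t$ so that it has slope one only near the core. Put $t'=d(o',\cdot)$ and $e=t+t'-\ell$. The function $e$ is nonnegative and vanishes exactly on $\gamma$.

After shrinking $N$ and $\mathcal O$, the function $e$ is smooth on $N$, and $\nabla e\ne0$ wherever $e>0$ in $N$. Indeed, if $\nabla e(x)=0$, the minimizing geodesics from $o$ to $x$ and from $x$ to $o'$ join to form a geodesic close to $\gamma$. This must be $\gamma$ itself, because $\exp_o$ is injective near $\ell\dot\gamma(0)$.

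The compact sets $Z=\{e\le\epsilon,\ t_0-\epsilon\le t\le t_1+\epsilon\}$ shrink to the core as $\epsilon\to0$. Fix $\epsilon$ so that $Z\subseteq N$ and $\nabla t(x)\in\mathcal O$ for $x\in Z$. Choose smooth functions $\phi_1$ and $\phi_2$ such that:

- $\phi_1$ is the identity on $[t_0-\epsilon,t_1+\epsilon]$, and $0\le\phi_1'<1$ elsewhere;
- $\phi_2$ vanishes on $(-\infty,\epsilon]$, and $0<\phi_2'\le1/2$ elsewhere.

Put $f_0=\phi_1(t-\phi_2(e))$. As a function of $(t,t')$, its partial derivatives have absolute values summing to $\phi_1'\le1$. So $f_0$ is 1-Lipschitz on $M$, and it equals $t$ on $Z$. On $N$,

$$\nabla f_0=\phi_1'\cdot\big((1-\phi_2')\nabla t-\phi_2'\nabla t'\big).$$

Hence, for $v\in UN$, we have $|\partial_vf_0|=1$ only if $v=\pm\nabla t(x)$ with $x\in Z$.

Let $\zeta\in C_c^\infty(N)$ equal $1$ near $Z$. Observe that $\langle\nabla e,\nabla t\rangle=\frac12|\nabla e|^2$ is positive where $e=\epsilon$. Thus $\{\nabla t(x):x\in Z\}$ has an open neighbourhood $\mathcal O'$, with compact closure in $\mathcal O$, on whose closure

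$$\zeta=1\text{ near the base point},\qquad\partial_vf_0>\tfrac12,\qquad\text{and either }e<\epsilon\text{ or }\partial_ve>0.\tag{4.5}$$

These conditions imply $\partial_vf_0\le\partial_vt$. By compactness, there is $\eta>0$ such that

$$|\partial_vf_0|<1-\eta\quad\text{for unit }v\text{ based in }\operatorname{supp}\zeta\text{ with }\pm v\notin\mathcal O'.\tag{4.6}$$

None of these choices involves the parameter $\kappa$ of Lemma 3.5. Using that lemma, define

$$\sigma_x=\sigma[\zeta(x)\Gamma_x],\qquad f(x)=f_0(x)-\sigma_x(u_0),$$

with $\sigma_x=0$ outside $N$. We have $|\partial_v\sigma(u_0)|\le\|\partial_v\sigma\|=O(\kappa)$, uniformly in $v$. We claim that, for small $\kappa$,

$$|\partial_vf|+\|\partial_v\sigma\|\le1\qquad(v\in UN).$$

For $v\in\mathcal O'$ we have $\partial_vf>0$, and Lemmas 3.5(3) and 4.4(3) give

$$\partial_vf+\|\partial_v\sigma\|\le\partial_vf_0+1-\partial_vt\le1.$$

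The same bound holds for $-v$ by symmetry. For the other vectors based in $\operatorname{supp}\zeta$ it follows from (4.6). Outside $\operatorname{supp}\zeta$ we have $\sigma=0$ and $f=f_0$. This proves the claim. Thus $x\mapsto(f(x),\sigma_x)$ is locally 1-Lipschitz on all of $M$ for the sum of the two norms, and hence 1-Lipschitz.

By Lemma 4.4(1) and (3.1), all the variation measures $|\sigma_x|$ are dominated by one measure on $D$ of mass $O(\kappa)$. For small $\kappa$ there is therefore a probability measure $\mu$ on $D$ with $|\sigma_x|\le c\mu$ for every $x$. Fix such a $\kappa$, and put $P_x=\mu+\sigma_x/c$. These are probability measures, and (4.4) holds.

Finally, for $x\in Z$ and all sufficiently small $\xi$, Lemmas 3.5(2) and 4.4(2) give

$$f(x)+\sigma_x(u_{\Psi(\xi)})=t(x)-\Gamma_x(\Psi(\xi))=d(o_\xi,x).\tag{4.7}$$

A segment close to the given one has its ends $x,y$ in $Z$. By transversality, its backward extension passes through some $o_\xi$ with $\xi$ small. By continuity of the cut time, this extension is minimizing, so $d(x,y)=d(o_\xi,y)-d(o_\xi,x)$. Since $u_{\Psi(\xi)}$ is 1-Lipschitz, (4.7) forces equality in (4.4). □

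*Proof of Theorem 4.1.* Choose a small open ball $D$ whose closure lies in $S$ and contains no cut pair. Enlarge $\mathcal E$ to contain $\bar D\times\bar D$. The segments with ends in $\mathcal E$ form a compact set: a limit of them is minimizing and has its ends in $\mathcal E$, so it is again a segment. Finitely many of the neighbourhoods in Lemma 4.5 cover this set. Let $(f_a,P^a)$, $a\in A$, be the corresponding functions and measures, and put

$$r^a=\frac{f_a-\min_Sf_a}{\operatorname{diam}S}.$$

By (4.4), the rewards are continuous with values in $[0,1]$, and the transitions are weakly continuous. So we have an MDP on $S$. The continuous pseudometric

$$\rho(x,y)=F(\lambda d)(x,y)=\lambda\max_a\big(|f_a(x)-f_a(y)|+c\|P^a_x-P^a_y\|\big)$$

is at most $\lambda d$, with equality on $\mathcal E$. All transitions land in $D$, so $F(h)$ depends only on the restriction of $h$ to $D\times D$. Hence $F(\rho)=F(\lambda d)=\rho$, and $\rho=\rho^*$ by Theorem 2.2. □

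## 5. Actions and Noise.

### 5.1. A Bound on the Number of Actions.

Nash's theorem [16] reproduces the length of every curve in a manifold, using a number of coordinates that depends only on its dimension. The corresponding statement holds for actions.

**Theorem 5.1.** *There is a number $m(n,c)$ such that every closed Riemannian $n$-manifold $M$ carries an MDP with at most $m(n,c)$ actions for which $\rho^*$ separates points and equals $\lambda d$ near the diagonal, where $\lambda=(1-c)/\operatorname{diam}M$. In particular, the length metric of $\rho^*$ is $\lambda d$.*

*Proof.* Carry out the proof of Theorem 4.1 for all pairs in the closed unit ball of $\mathbb R^n$. Take $D$ to be the open unit ball, and take each $N$ inside the ball of radius $2$. This uses some number $m_0(n,c)$ of actions.

We first check that these finitely many constructions survive a $C^\infty$-small change of metric. Keep the points $o,o',o_\xi,q_i$, all matrices including the correction $L_s-\hat L_s$, the networks $\Gamma_I$ and $\Gamma_{il}$, the cutoff functions and the sets $\mathcal O'$. Define $t,e,w,\Gamma_x$ and $f_0$ by the same formulas with the new distance. Identities (4.2), (4.3) and (4.7) hold for any metric. The remaining requirements are:

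- the strict inequalities in Step 2 of Lemma 4.4, on the closure of $\mathcal O'$;
- the conditions (4.5) and (4.6);
- the existence of $\xi(v)\in\Xi$ on the closure of $\mathcal O'$, and of the maps $\pi_J$.

The first two are open conditions on compact sets. The third persists by the inverse function theorem, after halving $\omega$. So one value of $\kappa$ works for all metrics close to the Euclidean one, and equality in (4.4) holds on a fixed neighbourhood of the given segment. We take the finite cover defining $m_0$ from these neighbourhoods. The ball containing $N$ and the ball $D$ interact only through Lemma 3.5, so they may be different balls with different metrics.

Now magnify the metric of $M$, which leaves $\lambda d$ unchanged,. By fact 3 of § 2.2, we may assume that every ball of radius $20$ is as close to Euclidean as we wish. Choose a maximal $1/2$-separated set of centres, and let $D$ be the unit ball about one of them.

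For each centre $z$ and each $j\le m_0$, we obtain a 1-Lipschitz map $x\mapsto(f^{z,j}(x),\sigma^{z,j}_x)$. Every distance within the unit ball about $z$ is preserved by one of these $m_0$ maps. The measure $\sigma^{z,j}_x$ vanishes when $d(z,x)\ge2$. The network data are uniformly bounded, so for small $\kappa$ we have $|\sigma^{z,j}_x|\le c\mu_j$ with a probability measure $\mu_j$ on $D$ independent of $z$.

Normalize $f^{z,j}(z)=0$, and truncate $f^{z,j}$ between $\pm\max(0,6-d(z,\cdot))$. This changes nothing within distance $3$ of $z$. The map remains 1-Lipschitz and now vanishes beyond distance $6$ from $z$.

By a volume count, the centres can be coloured with a number of colours depending only on $n$, so that centres of equal colour are more than $13$ apart. For each colour and each $j$, add the corresponding maps. Their supports are disjoint, so the sum $(f,\sigma)$ is 1-Lipschitz. It defines one action, with transitions $\mu_j+\sigma_x/c$.

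Finally, add $2n+1$ actions with constant transitions into $D$, whose functions $f$ are the coordinates of a Whitney embedding, scaled to be 1-Lipschitz. Define the rewards as in the proof of Theorem 4.1. The same fixed-point argument gives $\rho^*=F(\lambda d)$. This separates points, and it equals $\lambda d$ on every pair at distance less than $1/2$ in the magnified metric. □

### 5.2. Necessity of Control and Noise.

On an interval, one deterministic action suffices: stay in place and receive the reward $x$. In higher dimensions, each of these two simplifications is impossible.

**Theorem 5.2.** *Let $M$ be closed, with $n\ge2$. Suppose that an MDP on $M$ satisfies $\rho^*=\lambda d$ near the diagonal, for some $\lambda>0$. Then it has at least two actions, and it is not deterministic.*

*Proof.* Put $\rho=\rho^*/\lambda$ and $f_a=(1-c)r^a/\lambda$. The triangle inequality gives $\rho\le d$, so each $f_a$ is 1-Lipschitz.

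Suppose that there is just one action. Near the diagonal, the pseudometric $cT_K(\rho)(P_x,P_y)$ equals $d(x,y)-|f(x)-f(y)|$. If $\nabla f(z)\ne0$, choose normal coordinates at $z$ with $\nabla f(z)=\beta e_1$ and $\beta>0$. Apply the triangle inequality to the points $0$, $s(\tau e_1+e_2)$ and $2se_2$, and let $s\to0$. This gives

$$1\le\sqrt{1+\tau^2}-\beta\tau,$$

which is false for small $\tau>0$. By Rademacher's theorem, $f$ is constant. Then $\rho=0$, a contradiction.

Now suppose that $P^a_x=\delta_{T_ax}$ for all $a$. The maps $T_a$ are continuous, so

$$|f_a(x)-f_a(y)|+c\,d(T_ax,T_ay)\le d(x,y)\tag{5.1}$$

holds near the diagonal, and hence everywhere. Call a pair *exact* if $\rho=d$ there. Let $R>0$ be the essential supremum of $d$ over exact pairs, with respect to volume on $M\times M$. There is a set $X$ of positive measure, consisting of exact pairs with $d>cR$, on which a single action $(f,T)$ attains the maximum in the fixed-point equation.

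For $(x,y)\in X$, the pair $(Tx,Ty)$ is exact and (5.1) is an equality. Equality then holds on every subsegment of a minimizing geodesic from $x$ to $y$. Wherever $f$ and $T$ are differentiable on this geodesic, including at its ends, the unit tangent $v$ satisfies

$$|\partial_vf|+c\,|DT\,v|=|v|.\tag{5.2}$$

Call a point *rigid* if $f$ and $T$ are differentiable there, $\nabla f=0$, and $DT$ is invertible. Suppose that, at some point of differentiability, (5.2) holds for a set of directions of positive measure. Squaring shows that

$$2|v|\,\partial_vf=|v|^2+(\partial_vf)^2-c^2|DT\,v|^2$$

on a set of positive measure. Both sides are analytic on the connected set $\mathbb R^n\setminus\{0\}$, so they agree throughout it. One side is odd and the other is even, so both vanish, and the point is rigid.

Consider the unit vectors that are based at points of nondifferentiability, or that satisfy (5.2) at nonrigid points. By Rademacher's and Fubini's theorems, they form a Liouville-null set. By invariance of Liouville measure, almost every geodesic avoids this set at its starting point and at almost every later time. Hence, for almost every $(x,y)\in X$, the point $x$ is rigid, as is almost every point of the connecting geodesic. By symmetry, $y$ is rigid too.

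For such pairs $f(x)=f(y)$, and therefore $d(Tx,Ty)=d(x,y)/c>R$. The Lipschitz map $T\times T$ has nonzero Jacobian at these pairs. By the area formula, their images form a set of positive measure. The images are exact pairs, which contradicts the definition of $R$. □

When distant pairs must also be reproduced, two actions can be far from enough.

**Proposition 5.3.** *If an MDP on the closed unit ball of $\mathbb R^n$ satisfies $\rho^*(x,y)=\lambda|x-y|$ with $\lambda>0$, then*

$$|A|\ge\tfrac12e^{(n-2)(1-c)^2/2}.$$

*Proof.* With $f_a$ as above, the functions $g_a(v)=\frac12(f_a(v)-f_a(-v))$ are odd and 1-Lipschitz on the unit sphere. The ball has diameter $2$, so the fixed-point equation at $(v,-v)$ gives $2\le2\max_a|g_a(v)|+2c$. Thus the sets $\{|g_a|\ge1-c\}$ cover the sphere, and (2.1) applies. □

## 6. Conclusions.

Finitely many actions and scalar rewards can produce any Riemannian geometry, for any discount factor. In particular, being a bisimulation metric places no restriction on curvature or on the topology of a closed manifold. The round unit balls of these geometries arise only from the combination of choice among actions and randomness in the transitions.

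### 6.1. Related Work.

The metric and its one-dimensional example are due to Ferns, Panangaden and Precup [8]. Later work gives logical characterizations on general state spaces [12], and relates bisimulation metrics to optimal transport between processes [3] and to kernel methods [4]. These works start from a process and study its metric, whereas we start from the metric. We know of no earlier exact realization of a Riemannian metric of dimension at least two, even the Euclidean disc.

The closest realization results come from metric geometry. The Fréchet–Kuratowski embedding reproduces any compact metric space, but in the present language it uses infinitely many actions. Katz and Katz [10] show that finitely many distance functions reproduce a closed Riemannian manifold up to a factor $1+\epsilon$. Theorem 5.2 shows that this error cannot be removed by rewards alone, or by rewards and deterministic dynamics. Theorems 4.1 and 5.1 remove it using noise. Andoni, Naor and Neiman [1] prove a different universality property of transport over a fixed Euclidean space, concerning approximate embeddings of snowflakes of finite metrics.

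Several ingredients of the proof are borrowed.

- Describing a metric by a family of distance-like functions is the method of enveloping functions of Burago and Ivanov [2].
- Lemma 3.2 is the standard inversion formula for expected maxima in discrete choice theory [13], whose connection with transport is described in [9].
- Hidden variables are used to represent higher-order interactions in graph-cut methods [11]. Lemma 3.3 is a smooth analogue.
- Enlarging a stencil to obtain positive coefficients for an anisotropic operator goes back to Motzkin and Wasow [15], and motivates Lemma 4.3.
- Configurations in which every two Voronoi cells are adjacent are classical [6, 17].

### 6.2. Future Work.

The main question left open concerns the cut locus. Is the full geodesic distance of the round two-sphere, or of a flat two-torus, a multiple of a bisimulation metric? Our argument needs a smooth family of distance functions, which is unavailable at a cut pair.

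We have made no attempt to optimize $m(n,c)$, and do not know whether it can be taken independent of $c$. It would also be interesting to treat reversible Finsler metrics, for which Lemma 3.4 would need a replacement.

## REFERENCES

[1] A. Andoni, A. Naor, and O. Neiman, *Snowflake universality of Wasserstein spaces*, Ann. Sci. Éc. Norm. Supér., 51 (2018), pp. 657–700.

[2] D. Burago and S. Ivanov, *Boundary distance, lens maps and entropy of geodesic flows of Finsler metrics*, Geom. Topol., 20 (2016), pp. 469–490.

[3] S. Calo, A. Jonsson, G. Neu, L. Schwartz, and J. Segovia-Aguas, *Bisimulation metrics are optimal transport distances, and can be computed efficiently*, arXiv:2406.04056, 2024.

[4] P. S. Castro, T. Kastner, P. Panangaden, and M. Rowland, *A kernel perspective on behavioural metrics for Markov decision processes*, arXiv:2310.19804, 2023.

[5] I. Chavel, *Riemannian Geometry: A Modern Introduction*, second ed., Cambridge University Press, 2006.

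[6] A. K. Dewdney and J. K. Vranch, *A convex partition of $\mathbb R^3$ with applications to Crum's problem and Knuth's post-office problem*, Utilitas Math., 12 (1977), pp. 193–199.

[7] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[8] N. Ferns, P. Panangaden, and D. Precup, *Bisimulation metrics for continuous Markov decision processes*, SIAM J. Comput., 40 (2011), pp. 1662–1714.

[9] A. Galichon, *Optimal Transport Methods in Economics*, Princeton University Press, 2016.

[10] K. U. Katz and M. G. Katz, *Bi-Lipschitz approximation by finite-dimensional imbeddings*, Geom. Dedicata, 150 (2011), pp. 131–136.

[11] V. Kolmogorov and R. Zabih, *What energy functions can be minimized via graph cuts?*, IEEE Trans. Pattern Anal. Mach. Intell., 26 (2004), pp. 147–159.

[12] D. Luckhardt, H. Beohar, and C. Kupke, *Expressivity of bisimulation pseudometrics over analytic state spaces*, arXiv:2505.23635, 2025.

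[13] D. McFadden, *Econometric models of probabilistic choice*, in Structural Analysis of Discrete Data with Econometric Applications, C. F. Manski and D. McFadden, eds., MIT Press, 1981, pp. 198–272.

[14] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, vol. 1200 of Lecture Notes in Mathematics, Springer, 1986.

[15] T. S. Motzkin and W. Wasow, *On the approximation of linear elliptic differential equations by difference equations with positive coefficients*, J. Math. and Phys., 31 (1953), pp. 253–259.

[16] J. Nash, *The imbedding problem for Riemannian manifolds*, Ann. of Math., 63 (1956), pp. 20–63.

[17] R. Seidel, *Exact upper bounds for the number of faces in $d$-dimensional Voronoi diagrams*, in Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift, American Mathematical Society, 1991, pp. 517–529.

[18] A. Zhang, R. McAllister, R. Calandra, Y. Gal, and S. Levine, *Learning invariant representations for reinforcement learning without reconstruction*, in International Conference on Learning Representations, 2021.
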